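# The Cost of Nonnegativity in EM Based Solvers for Large Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system can be solved by the EM algorithm once it has been embedded in a nonnegative system and shifted. We ask whether a better embedding would make the algorithm faster. Consider matrices with at most $s\ge4$ nonzero entries per row and column and condition number at most $\kappa\ge10$. For a large shift, splitting the matrix into positive and negative parts needs $O(s\kappa^2)$ iterations per digit, which is $s$ times the count for the Landweber iteration. We prove that, in sufficiently high dimension, this order is optimal in the worst case. The lower bound covers nonnegative embeddings of any size, provided that their input rows and output columns are not scaled to be very small. In dimension $m$, under such a scaling condition, the best worst-case count is $\min\{s\kappa^2,(\log m)^2\}$, up to a factor of order $(\log\log m)^4$.

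## 1. Introduction

We are concerned with the system of linear equations
$$Ax=b,\tag{1}$$
where $A$ is a nonsingular $m\times m$ matrix, and we write $x^*=A^{-1}b$. We call $A$ *$s$-sparse* if each row and column has at most $s$ nonzero entries, and we let $\kappa$ be an upper bound on its condition number. For large $m$, such systems are usually solved by iteration; see [23].

We first recall the methods relevant here. The *Landweber iteration* [18],
$$x_{n+1}=x_n+\|A\|^{-2}A^T(b-Ax_n),$$
reduces the error by a factor $\varepsilon$ within about $\kappa^2\log(1/\varepsilon)$ steps, whatever the signs and the sparsity of $A$. For a nonnegative system $Pw=c$ with a positive solution, one may instead use the *EM iteration* [24, 25],
$$w_{n+1,j}=\frac{w_{n,j}}{p_{\cdot j}}\sum_i p_{ij}\frac{c_i}{(Pw_n)_i}.\tag{2}$$

Chae and Walker [7] made (2) applicable to every system by two devices. The first replaces (1) with
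$$\begin{pmatrix}A^+&A^-\\ I&I\end{pmatrix}y=\begin{pmatrix}b\\0\end{pmatrix},\tag{3}$$
where $A^\pm$ are the entrywise positive and negative parts of $A$. We call this *sign splitting*. The second adds a large constant $t$ to every unknown, so that the solution becomes positive. They call the shifted iteration the *nonnegative algorithm* (NNA).

Sign splitting was chosen to keep the enlarged system small, but there are many other ways to place (1) inside a nonnegative system. To our knowledge, it has not been asked which of them makes the NNA fastest. The choice can matter greatly. For a matrix made of Hadamard blocks, sign splitting needs order $s$ iterations per digit, while another embedding needs only $O((\log s)^2)$.

In this paper we determine the worst-case order. After a scalar normalization, and for large $t$, sign splitting needs $O(s\kappa^2)$ iterations per digit. Our main result, Theorem 2.5, shows that the factor $s$ cannot be avoided. Let $s\ge4$, $\kappa\ge10$ and $\varepsilon\le(s\kappa)^{-40}$. For all sufficiently large $m$, there is a matrix on which the NNA, started from zero, needs order $s\kappa^2\log(1/\varepsilon)$ iterations to guarantee relative error $\varepsilon$, whichever embedding is used. The embedding may be dense and arbitrarily large, and it may be designed with full knowledge of $A^{-1}$.

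The only restriction on the embedding concerns scale. The rows that receive $b$ and the columns that return $x$ must have sums no smaller than the least singular value of $A$. The theorem allows this restriction to be relaxed by a small power of $m$ when $\varepsilon$ is correspondingly small, and we show that it cannot be dropped. The assumption of high dimension is also necessary, because every matrix has an embedding, of exponential size, that needs $O((\log m)^2)$ iterations per digit.

The results are proved in Section 2. Section 3 relates them to other methods and bounds, and Section 4 contains closing remarks.

### Notation

A dot in a subscript denotes summation over that index, $\mathbf 1$ is a vector of ones, and $\circ$ is the entrywise product. For a matrix $X$, $\|X\|$ is the spectral norm, $\kappa(X)=\|X\|\|X^{-1}\|$, and $|X|$ is the entrywise absolute value. Note that $\||XY|\|\le\||X|\|\,\||Y|\|$.

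For $m\times m$ matrices we put $\langle X,Y\rangle=m^{-1}\sum_{i,j}X_{ij}Y_{ij}$. For real $Y$ we then have $|\langle X,Y\rangle|\le\|X\|\langle Y,Y\rangle^{1/2}$.

We use the Schur test in the following form. If $X\ge0$ has row sums at most $\mu_i>0$ and column sums at most $\mu'_j>0$, then $\|\mathrm{diag}(\mu)^{-1/2}X\,\mathrm{diag}(\mu')^{-1/2}\|\le1$.

## 2. Nonnegative embeddings and their convergence rates

### 2.1. The rate of an embedding

Throughout, $P\ge0$ is an $N\times N$ matrix with $N\ge m$ and no zero row or column, and $E=(I_m,0)^T$ is $N\times m$. We call $P$ an *embedding* of $A$ if it is nonsingular and $E^TP^{-1}E=A^{-1}$. This means that, for every $b$, the solution $y^*$ of $Py=Eb$ begins with $x^*$. Equivalently, $A$ is the Schur complement of the trailing block of $P$.

For $K\ge1$, we call $P$ *$K$-scaled* if its first $m$ row sums and first $m$ column sums are at least $1/(K\|A^{-1}\|)$.

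The NNA with initial guess zero runs (2) with $c=Eb+tP\mathbf 1$ and $w_0=t\mathbf 1$. It returns $x_n=E^Ty_n$, where $y_n=w_n-t\mathbf 1$. Let
$$R=\mathrm{diag}(p_{i\cdot}),\qquad C=\mathrm{diag}(p_{\cdot j}),\qquad H=R^{-1/2}PC^{-1/2}.$$
Then $H\ge0$, and $\|H\|\le1$ by the Schur test. The update (2) can be written as
$$y_{n+1}=y_n+\mathrm{diag}(w_n)\,C^{-1}P^T\mathrm{diag}(Pw_n)^{-1}(Eb-Py_n).\tag{4}$$
By induction on $n$, we have $w_n/t\to\mathbf 1$ as $t\to\infty$. Hence (4) tends to $y_{n+1}=y_n+C^{-1}P^TR^{-1}(Eb-Py_n)$, the simultaneous algebraic reconstruction technique of [1]. In particular $x_n\to X_nb$, where
$$X_n=E^TC^{-1/2}\sum_{j=0}^{n-1}(I-H^TH)^jH^TR^{-1/2}E.\tag{5}$$

Thus $\|I-X_nA\|$ is the worst relative error after $n$ steps in the limit of a large shift. It is also a lower bound on the worst relative error for *every fixed* $t>0$. Indeed, multiplying $b$ and $t$ by the same positive constant multiplies $x_n$ by that constant, so letting $b\to0$ along a ray is equivalent to letting $t\to\infty$.

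Define the *gap* $\gamma(P)\in[0,1]$ to be the smallest eigenvalue of $H^TH$. If $P$ is an embedding, summing the series in (5) gives
$$A^{-1}-X_n=E^TC^{-1/2}(I-H^TH)^nH^{-1}R^{-1/2}E.$$
If $P$ is also $K$-scaled, it follows that
$$\|I-X_nA\|\le K\kappa(A)\,\gamma(P)^{-1/2}e^{-n\gamma(P)}.\tag{6}$$
We therefore measure the number of iterations per digit by $1/\gamma(P)$.

The gap also controls the local rate for finite $t$. By (4), the Jacobian of the iteration at $w^*=y^*+t\mathbf 1>0$ has spectral radius $1-\gamma_t$, where
$$\gamma_t=\min_{v\ne0}\frac{\sum_i(Pv)_i^2/(Pw^*)_i}{\sum_jp_{\cdot j}v_j^2/w^*_j}.\tag{7}$$
Replacing $w^*$ by $\mathbf 1$ in (7) gives $\gamma(P)$. If $t\ge2\|y^*\|_\infty$, all components of $w^*$ lie in $[t/2,3t/2]$, and so $\gamma(P)/3\le\gamma_t\le3\gamma(P)$.

### 2.2. Sign splitting

We analyze a weighted version of (3), since the weights are needed later.

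**Theorem 2.1.** *Let $Q$ be nonsingular, let $\mu$ be a positive vector, and put $D=\mathrm{diag}(\mu)$. Assume that $\sum_j|q_{ij}|\le\beta\mu_i$ and $\sum_i|q_{ij}|\le\beta\mu_j$ for all $i$ and $j$. Then*
$$P=\begin{pmatrix}Q^+&Q^-\\ \beta D&\beta D\end{pmatrix}$$
*is an embedding of $Q$, and $\gamma(P)\ge\big(4\beta\|D^{1/2}Q^{-1}D^{1/2}\|\big)^{-2}$.*

*Proof.* Let $\bar Q=D^{-1/2}QD^{-1/2}$, and obtain $\bar P$ by scaling each block of $P$ in the same way. Direct multiplication shows that
$$\bar P^{-1}=\begin{pmatrix}\bar Q^{-1}&-\beta^{-1}\bar Q^{-1}\bar Q^-\\-\bar Q^{-1}&\beta^{-1}\bar Q^{-1}\bar Q^+\end{pmatrix}.$$
In particular, $P$ is an embedding of $Q$. The Schur test gives $\|\bar Q^\pm\|\le\beta$, so $\|\bar P^{-1}\|\le2\|\bar Q^{-1}\|$. Both $R$ and $C$ are at most $2\beta\,\mathrm{diag}(D,D)$. Therefore $\|H^{-1}\|\le2\beta\|\bar P^{-1}\|\le4\beta\|\bar Q^{-1}\|$. $\square$

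For an $s$-sparse $A$, take $Q=A$ and $\mu=\mathbf 1$, and let $\beta\le\sqrt s\,\|A\|$ be the largest absolute row or column sum. This amounts to using (3) after dividing (1) by $\beta$, and from now on sign splitting includes this normalization. The embedding is $1$-scaled, because every row and column of $A$ has Euclidean norm at least $1/\|A^{-1}\|$. Theorem 2.1 and (6) give
$$\gamma(P)\ge\frac1{16s\kappa^2},\qquad\|I-X_nA\|\le4\sqrt s\,\kappa^2e^{-n/(16s\kappa^2)}.\tag{8}$$

Theorem 2.1 also turns a factorization into an embedding. Suppose that $\|A^{-1}\|=1$ and $A^{-1}=G_\ell\cdots G_1$, where the factors may be rectangular. The equations
$$z_0=b,\qquad z_j-G_jz_{j-1}=0\quad(1\le j\le\ell)$$
give $z_\ell=x^*$, and their matrix has the form $I-G$ with $G^{\ell+1}=0$. Give the coordinates weights $\mu>0$, equal to one on $z_0$ and $z_\ell$. Assume that every $G_j$ has norm at most $2$ in both $L^1(\mu)$ and $L^\infty(\mu)$, and that every product of consecutive factors has norm at most $2$ in $L^2(\mu)$.

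Then Theorem 2.1 applies to $Q=D(I-G)$ with $\beta=3$. Since $(I-G)^{-1}=\sum_{j\le\ell}G^j$, we have $\|D^{1/2}Q^{-1}D^{1/2}\|\le2(\ell+1)$. Moving the columns of $z_\ell$ to the front leaves the gap unchanged, and yields a $1$-scaled embedding of $A$ with
$$\gamma(P)\ge\{24(\ell+1)\}^{-2}.\tag{9}$$

### 2.3. Graphs without short cycles

Our hard matrices are supported on graphs of large girth. We will show that their inverses correlate with signed paths of length of order $\kappa$. In contrast, $n$ steps of the NNA on any embedding have little correlation with paths much longer than $\sqrt{n/s}$. Since an embedding need not respect the graph in any way, the second assertion is the main difficulty.

Let $\mathcal G$ be a $(q+1)$-regular graph on $m$ vertices, with $q\ge2$ and girth at least $g$. Put a sign on each edge and let $S$ be the signed adjacency matrix. Let $(S_k)_{ij}$ be the sum, over non-backtracking walks of length $k$ from $i$ to $j$, of the product of the signs along the walk. Set
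$$T_k=q^{-k/2}S_k,\qquad T=T_1,\qquad\nu=1+1/q\le3/2.$$
Separating the first step of a walk gives
$$TT_1=T_2+\nu I,\qquad TT_k=T_{k+1}+T_{k-1}\quad(k\ge2).\tag{10}$$
Two vertices are joined by at most one non-backtracking walk of length less than $g/2$. So the matrices $S_k$ with $k<g/2$ have disjoint supports and entries in $\{0,\pm1\}$. Counting walks gives $\langle T_k,T_k\rangle=\nu$ for $1\le k<g/2$.

On a tree, the kernel $z^{\mathrm{dist}(i,j)}$ is positive definite for $|z|<1$; see Haagerup [14]. The idea that such positivity survives on small subsets of a locally tree-like graph is taken from Charikar, Makarychev and Makarychev [8]. We prove the signed form that we need, using the identity behind the Ihara–Bass formula [2] and Maurey's sampling argument [21].

**Theorem 2.2.** *Let $d\ge1$ be an integer with $L=16d<g/2$, and let $\Phi(z)=\sum_{k=0}^Lz^kS_k$. Then, for all real $z$ with $|z|\le1/8$ and all $f\in\mathbb R^m$,*
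$$f^T\Phi(z)f\ge-4\cdot16^{-d}\,\|f\|_1^2.$$

*Proof.* Put $h=16^d=2^{L/4}$. First suppose that $f$ is supported on a set $\mathcal X$ of at most $h$ vertices. Let $\mathcal G'$ be the subgraph formed by $\mathcal X$ and all paths of length at most $L$ between points of $\mathcal X$. It has at most $h^2L\le2^L$ vertices. Denote its signed walk matrices by $S'_k$ and its diagonal degree matrix by $\Delta$.

Non-backtracking walks of length at most $L$ from a given vertex have distinct endpoints, so $\mathcal G'$ contains at most $2^L$ of them. Cutting a longer walk into pieces, we see that at most $2^{L\lceil k/L\rceil}\le2^{L+k}$ non-backtracking walks of length $k$ start at any vertex of $\mathcal G'$. Hence $\Psi(z)=\sum_{k\ge0}z^kS'_k$ converges for $|z|<1/2$.

We have $S_1'S_1'=S_2'+\Delta$, and $S_1'S_k'=S_{k+1}'+(\Delta-I)S'_{k-1}$ for $k\ge2$. Therefore
$$\{I-zS_1'+z^2(\Delta-I)\}\Psi(z)=(1-z^2)I.$$
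So $\Psi(z)$ is symmetric, continuous and nonsingular on $(-1/2,1/2)$. Since $\Psi(0)=I$, it is positive definite throughout this interval.

On $\mathcal X\times\mathcal X$, the matrices $S_k'$ and $S_k$ agree for $k\le L$. For $|z|\le1/8$, the corresponding entries of $\Psi(z)$ and $\Phi(z)$ thus differ by at most $\sum_{k>L}2^{L+k}8^{-k}\le2^{-L}\le1/h$. It follows that
$$f^T\Phi(z)f\ge-\|f\|_1^2/h.\tag{11}$$

Now let $f$ be any vector with $\|f\|_1=1$. Draw $i_1,\dots,i_h$ independently with probabilities $|f_i|$, and put $\hat f=h^{-1}\sum_a\mathrm{sign}(f_{i_a})e_{i_a}$, where the $e_i$ are the coordinate vectors. Then (11) applies to $\hat f$, and $\|\hat f\|_1\le1$. Since $\Phi(z)$ has unit diagonal,
$$-\frac1h\le\mathbb E\,\hat f^T\Phi(z)\hat f=\frac1h+\Big(1-\frac1h\Big)f^T\Phi(z)f.$$
Hence $f^T\Phi(z)f\ge-4/h$. $\square$

The next theorem is the key step. We use positivity to bound a polynomial in $z$ on an interval that does not depend on $q$, and then extract one coefficient. The last step is in the spirit of the polynomial methods of [3, 9].

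**Theorem 2.3.** *Let $d,k\ge1$ be integers with $k\ge450d/\sqrt q$ and $g>2\max\{16d,k\}$. Let $U$ be an orthogonal matrix of any size with $\||U|\|\le3^d$. Let $F_1,F_2\ge0$ have $m$ columns, as many rows as $U$, and norm at most one. Then*
$$|\langle F_1^TUF_2,T_k\rangle|\le3e^{-k/4}.$$

*Proof.* Write $Z=F_1^TUF_2$ and $L=16d$. If $k>L$, we use $|\langle Z,S_k\rangle|\le m^{-1}\mathbf 1^T|Z|\mathbf 1\le3^d$. This gives $|\langle Z,T_k\rangle|\le3^{k/16}2^{-k/2}\le e^{-k/4}$.

Assume now that $k\le L$, and let $z\in[-1/8,1/8]$. For either choice of sign, put $B=F_1\pm UF_2$. The squared $\ell_1$-norms of the rows of $B$ sum to
$$\||B|\mathbf 1\|_2^2\le(1+3^d)^2m\le16^dm.$$
Applying Theorem 2.2 to each row gives $\langle B^TB,\Phi(z)\rangle\ge-4$. Because $U$ is orthogonal,
$$B^TB=F_1^TF_1+F_2^TF_2\pm(Z+Z^T).$$
The entries of $\Phi(z)$ are at most one in absolute value, so $\langle F_i^TF_i,\Phi(z)\rangle\le m^{-1}\|F_i\mathbf 1\|_2^2\le1$. Using both signs, we conclude that the polynomial
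$$\phi(z)=\langle Z,\Phi(z)\rangle=\sum_{j=0}^L\langle Z,S_j\rangle z^j$$
satisfies $|\phi|\le3$ on $[-1/8,1/8]$.

Bernstein's inequality [11, Chapter 4] states that a polynomial of degree at most $L$, bounded by one on $[-1,1]$, is bounded by $\varrho^L$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. For $\varrho=e^{k/L}$, the minor semi-axis is $\sinh(k/L)\ge k/L$. Hence $|\phi(z)|\le3e^k$ for complex $z$ with $|z|\le k/(8L)$. Cauchy's estimate now gives
$$|\langle Z,T_k\rangle|\le3\Big(\frac{8eL}{k\sqrt q}\Big)^k\le3\Big(\frac{128e}{450}\Big)^k\le3e^{-k/4}.\qquad\square$$

We now define the hard matrix. Let $\mathcal G$ be bipartite. Marcus, Spielman and Srivastava [19] proved that every $(q+1)$-regular bipartite graph has a signing with $\|S\|\le2\sqrt q$, and we fix such a signing. Let $J$ be the diagonal matrix equal to $1$ on one side of the bipartition and $-1$ on the other. For $\kappa\ge10$, set
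$$A=\delta J+T,\qquad\lambda=\operatorname{artanh}(1/\kappa),\qquad\delta=2\sinh\lambda=\frac2{\sqrt{\kappa^2-1}}.\tag{12}$$
This matrix is symmetric and $(q+2)$-sparse. Since $JT=-TJ$, we have $A^2=\delta^2I+T^2$. As $\|T\|\le2$, the singular values of $A$ lie in $[\delta,\kappa\delta]$. Note also that $1/\delta\le\kappa/2$ and $1/\kappa\le\lambda\le1.01/\kappa$.

**Theorem 2.4.** *Let $A$ be given by (12). If $k$ is a positive odd integer with $g>4k+2$ and $\kappa e^{-\lambda k}\le1/2$, then*
$$|\langle A^{-1},T_k\rangle|\ge\tfrac12e^{-\lambda(k+1)}.$$

*Proof.* Put $\rho=e^{-\lambda}$ and $\zeta=-\mathrm i\rho$, so that $\zeta+\zeta^{-1}=\mathrm i\delta$. By (10),
$$(T-\mathrm i\delta I)\sum_{j=0}^{2k}\zeta^jT_j=\alpha I+\zeta^{2k}(T_{2k+1}-\zeta T_{2k}),\qquad\alpha=-\mathrm i\Big(\frac1\rho+\frac\rho q\Big).$$
Multiply by $Y=(T-\mathrm i\delta I)^{-1}$, which has norm at most $1/\delta$, and pair the result with $T_k$. The matrices $T_0,\dots,T_{2k+1}$ have disjoint supports. The Cauchy–Schwarz inequality therefore gives
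$$|\alpha\langle Y,T_k\rangle-\nu\zeta^k|\le\sqrt2\,\nu\rho^{2k}/\delta\le\nu\kappa\rho^{2k}\le\nu\rho^k/2.$$
Since $k$ is odd, $\zeta^k/\alpha$ is real. Moreover $\nu/|\alpha|\ge\rho$. Hence $|\langle\operatorname{Re}Y,T_k\rangle|\ge\rho^{k+1}/2$.

Finally, $\operatorname{Re}Y=TA^{-2}=A^{-1}-\delta JA^{-2}$. The nonzero entries of $JA^{-2}$ join vertices on the same side, while those of $T_k$ join opposite sides. Thus $\langle\operatorname{Re}Y,T_k\rangle=\langle A^{-1},T_k\rangle$. $\square$

### 2.4. General embeddings

We can now prove the main result. In its statement, $e^{-u}$ is the target accuracy.

**Theorem 2.5.** *Let $s\ge4$, $g\ge3$ and $m\ge s^g$ be integers, and let $\kappa\ge10$. There is a symmetric $s$-sparse $m\times m$ matrix $A$ with $\kappa(A)\le\kappa$ such that the following holds whenever $K\ge1$ and*
$$40\log(Ks\kappa)\le u\le\frac g{\kappa\sqrt s}.\tag{13}$$

*(i) Every $K$-scaled $P\ge0$, whether or not it is an embedding, satisfies*
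$$\|I-X_nA\|>e^{-u}\qquad\text{for all }n\le10^{-8}s\kappa^2u.$$

*(ii) Every $K$-scaled embedding of $A$ satisfies $\gamma(P)\le2\cdot10^8/(s\kappa^2)$.*

*(iii) Every embedding of $A$ with $\|P\|\ge1/(K\|A^{-1}\|)$ satisfies $\kappa(P)\ge\sqrt s\,\kappa/15000$.*

*Proof.* Let $q=s-2$, so that $q\ge s/2$. Erdős and Sachs [13] showed that there is a $(q+1)$-regular graph of girth at least $g$ on at most $4\sum_{j=1}^{g-2}q^j$ vertices. Its bipartite double cover has the same degree, girth at least $g$, and at most $16q^{g-2}\le s^g$ vertices. Define $A$ by (12) on this cover.

If the cover has fewer than $m$ vertices, append a diagonal block $\|A\|I$. This preserves the extreme singular values and the hypotheses on $P$, and the original error matrix is the leading block of the enlarged one. We may therefore assume that the cover has exactly $m$ vertices.

By (13), $u>147$. Choose an odd integer $k$ with $\kappa u/4\le k\le\kappa u/4+2$, and put $d=\lfloor k\sqrt q/450\rfloor$. Since $k\sqrt q>450$,
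$$d\ge\frac{k\sqrt q}{900}\ge\frac{\kappa u\sqrt q}{3600}.\tag{14}$$
Condition (13) also gives $g>\max\{32d,4k+2\}$ and $\kappa e^{-\lambda k}\le\kappa e^{-u/4}\le1/2$. So Theorems 2.3 and 2.4 apply. As $\lambda(k+1)\le0.2525u+0.31$, the latter gives
$$|\langle A^{-1},T_k\rangle|\ge2e^{-u/3}.\tag{15}$$

To bound $\langle X_n,T_k\rangle$, consider the orthogonal dilation [15]
$$W=\begin{pmatrix}(I-H^TH)^{1/2}&-H^T\\H&(I-HH^T)^{1/2}\end{pmatrix}.$$
The absolute values of the Taylor coefficients of $\sqrt{1-x}$ sum to $2$. Since $H\ge0$, we have $\||H|\|=\|H\|\le1$. Hence $\||W|\|\le3$, and $\||W^l|\|\le3^{|l|}$ for every integer $l$. It is this bound that depends on the nonnegativity of $P$.

Let $\sigma_j$ be a sum of $2j$ independent fair signs. As in Carne's formula [6],
$$\mathbb E\,W^{\sigma_j}=\Big(\frac{W+W^T}2\Big)^{2j}=\begin{pmatrix}(I-H^TH)^j&0\\0&(I-HH^T)^j\end{pmatrix}.$$
Put $\theta=K/\delta\le K\kappa/2$ and
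$$F_1=\theta^{-1/2}\begin{pmatrix}C^{-1/2}E\\0\end{pmatrix},\qquad F_2=\theta^{-1/2}\begin{pmatrix}H^TR^{-1/2}E\\0\end{pmatrix}.$$
These matrices are nonnegative, and their norms are at most one because $P$ is $K$-scaled. By (5),
$$X_n=\theta\sum_{j=0}^{n-1}\mathbb E\,F_1^TW^{\sigma_j}F_2.$$

The case $n=0$ of (i) is trivial, so let $1\le n\le10^{-8}s\kappa^2u$. When $|\sigma_j|\le d$, Theorem 2.3 bounds $|\langle F_1^TW^{\sigma_j}F_2,T_k\rangle|$ by $3e^{-k/4}\le3e^{-5u/8}$. In all cases this quantity is at most $\sqrt\nu\le3/2$. By Hoeffding's inequality and (14),
$$\mathbb P(|\sigma_j|>d)\le2e^{-d^2/(4n)}\le2\exp\Big(-\frac{10^8u}{8\cdot3600^2}\Big)\le2e^{-5u/8}.$$
Using $Ks\kappa^3\le e^{3u/40}$ and $u\le e^{u/5}$, we obtain
$$|\langle X_n,T_k\rangle|\le6n\theta e^{-5u/8}\le Ks\kappa^3u\,e^{-5u/8}\le e^{-u/3}.$$
Together with (15), this gives
$$e^{-u/3}\le|\langle(I-X_nA)A^{-1},T_k\rangle|\le\frac{\sqrt\nu}\delta\|I-X_nA\|\le\kappa\|I-X_nA\|.$$
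Since $\kappa\le e^{u/40}$, part (i) follows.

For (ii), write $\gamma=\gamma(P)$. We may assume that $\gamma\ge1/(s\kappa^2)$, and then $K\kappa\gamma^{-1/2}\le e^{u/20}$. Take $n=\lfloor10^{-8}s\kappa^2u\rfloor$. Part (i) and (6) give $\gamma n\le1.05u$. Hence
$$10^{-8}s\kappa^2u\,\gamma\le\gamma(n+1)\le2u,$$
which proves (ii).

For (iii), regard (5) as the definition of $X_n$. The arguments above, including (6), use only three properties of $R$ and $C$. They are positive diagonal matrices, their first $m$ entries are at least $1/(K\|A^{-1}\|)$, and $\|R^{-1/2}PC^{-1/2}\|\le1$. All three hold for $R=C=\|P\|I$. With this choice the smallest eigenvalue of $H^TH$ is $\kappa(P)^{-2}$, so the bound in (ii) gives (iii). $\square$

Part (i) concerns the error in the returned vector, so the slow convergence is not confined to auxiliary variables. It also rules out any gain from approximate embeddings. Parts (i) and (ii) match (8) up to absolute constants.

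Part (iii) is a statement about Schur complements of nonnegative matrices and involves no algorithm. It too is sharp up to a constant, since the proof of Theorem 2.1 shows that sign splitting has $\kappa(P)\le4\sqrt s\,\kappa$.

### 2.5. The role of the dimension

Theorem 2.5 requires $\log m$ to exceed $\kappa\sqrt s$ by logarithmic factors. The next result shows that $\log m$ must indeed be at least of order $\kappa\sqrt s$. Its first step is Krivine's device [16] from the proof of Grothendieck's inequality.

**Theorem 2.6.** *Every nonsingular $m\times m$ matrix $A$ has a $1$-scaled embedding with*
$$\gamma(P)\ge\{48(\lceil\log_2m\rceil+2)\}^{-2}.$$

*Proof.* By rescaling $A$ and appending an identity block, we may assume that $\|A^{-1}\|=1$ and $m=2^r$. Define $M_{ij}=\sin\{\pi(A^{-1})_{ij}/4\}$. The power series of the sine and the inequality $\|X\circ Y\|\le\|X\|\|Y\|$ give $\|M\|\le\sinh(\pi/4)<1$. Hence there are two jointly Gaussian standard normal vectors with cross-covariance $M$.

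Their sign vectors $\eta$ and $\xi$ are each uniform on $\{\pm1\}^m$, and
$$\mathbb E\,\eta_i\xi_j=\tfrac2\pi\arcsin M_{ij}=\tfrac12(A^{-1})_{ij}.$$
Let $\omega$ be the joint probability mass function of $(\eta,\xi)$.

Give each point of $\Omega=\{\pm1\}^m\times\{1,\dots,m\}$ the weight $2^{-m}$, and each coordinate of $\mathbb R^m$ the weight one. The map $V_0:\mathbb R^m\to\mathbb R^\Omega$ defined by $(V_0b)(\xi,i)=\xi_ib_i$ is an isometry in the weighted $L^1$, $L^2$ and $L^\infty$ norms.

Let $h_1^T,\dots,h_m^T$ be the rows of the Sylvester–Hadamard matrix. After division by $\sqrt m$, this matrix is a product of $r$ orthogonal matrices, each with two nonzero entries $\pm2^{-1/2}$ in every row and column. Let $V_1,\dots,V_r$ be these factors, acting on the index $i$. Then $V=V_r\cdots V_1V_0$ satisfies
$$(Vb)(\xi,i)=m^{-1/2}(h_i\circ\xi)^Tb.$$

Define a doubly stochastic matrix $\Pi$ on $\Omega$ by
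$$(\Pi f)(\eta,i)=2^m\sum_\xi\omega(h_i\circ\eta,h_i\circ\xi)f(\xi,i).$$
Writing $V^*$ for the adjoint in weighted $L^2$, we have
$$V^*\Pi V=\frac1m\sum_i\sum_{\eta,\xi}\omega(h_i\circ\eta,h_i\circ\xi)(h_i\circ\eta)(h_i\circ\xi)^T=\tfrac12A^{-1}.$$
Thus
$$A^{-1}=V_0^*V_1^*\cdots V_r^*\,\Pi\,V_r\cdots V_1(2V_0)$$
is a product of $\ell=2r+3$ factors. Each has norm at most $2$ in $L^1$ and $L^\infty$. In $L^2$, the factor $2V_0$ has norm $2$ and all the others are contractions. The result follows from (9). $\square$

This embedding has exponential size and uses $A^{-1}$, so it is not a practical method. Its purpose is to locate the limit of any lower bound. To summarize, let
$$\tau(m,s,\kappa)=\sup_A\inf_P\frac1{\gamma(P)},$$
where $A$ ranges over $s$-sparse $m\times m$ matrices with $\kappa(A)\le\kappa$, and $P$ ranges over the $1$-scaled embeddings of $A$.

**Theorem 2.7.** *There are absolute constants $c_1,c_2>0$ such that, for all $m\ge16$, $s\ge4$ and $\kappa\ge10$,*
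$$c_1\min\Big\{s\kappa^2,\frac{(\log m)^2}{(\log\log m)^4}\Big\}\le\tau(m,s,\kappa)\le c_2\min\{s\kappa^2,(\log m)^2\}.$$

*Proof.* The upper bound follows from (8) and Theorem 2.6. For the lower bound, put
$$\Lambda=\min\Big\{\kappa\sqrt s,\ \frac{\log m}{400(\log\log m)^2}\Big\}.$$
If $\Lambda<20$, it suffices to note that $\tau\ge1$.

Otherwise, choose an integer $s'\in[4,s]$ and a number $\kappa'\in[10,\kappa]$ with $\Lambda/2\le\kappa'\sqrt{s'}\le\Lambda$. We can take $(s',\kappa')=(4,\Lambda/2)$ if $\Lambda\le2\kappa$, and $(s',\kappa')=(\lfloor\Lambda^2/\kappa^2\rfloor,\kappa)$ if not. Let $u=40\log(s'\kappa')$ and $g=\lceil\kappa'\sqrt{s'}\,u\rceil$. Since $s'\kappa'\le\Lambda^2\le(\log m)^2$,
$$g\log s'\le320\,\Lambda(\log\log m)^2\le\log m.$$
Theorem 2.5(ii) therefore applies with $s'$, $\kappa'$ and $K=1$, and it gives $\tau\ge\Lambda^2/(8\cdot10^8)$. $\square$

### 2.6. Illustrations

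We first give the example mentioned in the introduction. Let $s$ be a power of two, and let $A$ be block diagonal with orthogonal Sylvester–Hadamard blocks of size $s$. For sign splitting, take $v=(x^T,-x^T)^T$ and $w^*=\mathbf 1$ in (7). The numerator is $\|x\|_2^2/\sqrt s$ and the denominator is $3\sqrt s\,\|x\|_2^2$, so $\gamma\le1/(3s)$.

On the other hand, the fast Hadamard transform writes $A^{-1}$ as a product of $\log_2s$ orthogonal $2$-sparse factors. By (9), there is a $1$-scaled embedding with $O(m\log s)$ nonzero entries and $\gamma\ge\{24(\log_2s+1)\}^{-2}$. Both this matrix and (12) have $\||A|\|/\|A\|$ of order $\sqrt s$. That ratio therefore does not by itself force the loss of a factor $s$.

We next show that some scaling condition is necessary. Let $\|A^{-1}\|=1$ and $a=m^{-1/2}$, and put
$$Q=\begin{pmatrix}aI&0\\-a^2A^{-1}&aI\end{pmatrix},\qquad Q^{-1}=\begin{pmatrix}a^{-1}I&0\\A^{-1}&a^{-1}I\end{pmatrix}.$$
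Theorem 2.1 applies with $\mu=\mathbf 1$ and $\beta=2a$, and $\|Q^{-1}\|\le2/a$. Moving the second block of columns to the front gives a $\sqrt m$-scaled embedding of $A$ with $\gamma\ge1/256$. Thus $K=\sqrt m$ lets an embedding store the answer and converge at a constant rate. For fixed $s$ and $\kappa$, condition (13) still permits $K$ to be a small positive power of $m$.

## 3. Comparison with other methods and bounds

Table 1 collects worst-case iteration counts in exact arithmetic.

**Table 1.** Iterations needed for relative error $\varepsilon\le(s\kappa)^{-40}$, where $s\ge4$ and $\kappa\ge10$.

| Method | Conditions | Iterations |
|---|---|---|
| Conjugate gradient on the normal equation | none | $O(\kappa\log(1/\varepsilon))$ |
| Landweber | none | $O(\kappa^2\log(1/\varepsilon))$ |
| NNA with sign splitting | $t$ large | $O(s\kappa^2\log(1/\varepsilon))$ |
| NNA with any $1$-scaled embedding | $m$ large | $\Omega(s\kappa^2\log(1/\varepsilon))$ |

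### 3.1. Earlier analysis of the NNA

Theorem 2.1 of [7] gives eventual geometric convergence in Kullback–Leibler divergence. The guaranteed decrease is proportional to the smallest component of a probability vector, so it deteriorates as the dimension grows. The large-shift bound (8) does not depend on the dimension. The existence of the limit (5) also accounts for the insensitivity to $t$ observed in the experiments of [7].

### 3.2. Reductions to structured systems

Kyng and Zhang [17] and Ding et al. [12] reduce general linear systems to structured classes. They bound from above the loss of conditioning caused by their particular reductions. Theorem 2.5(iii) is a bound in the other direction, valid for every suitably scaled Schur complement reduction to a nonnegative matrix. We know of no earlier bound of this kind.

The relation between $\|X\|$ and $\||X|\|$ has been studied in Banach space theory; see Pisier [22]. Local Hilbertian structure on graphs of large girth was recently used by Cheng and Wang [10] for a different problem, the uniform classification of unit spheres.

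### 3.3. Quantum query bounds

Quantum algorithms for sparse linear systems need order $\kappa\sqrt s\log(1/\varepsilon)$ queries [4, 5, 20]. The algorithm in [5] attains this through an enlarged signed system with condition number $O(\kappa\sqrt s)$. The factor $\kappa\sqrt s$ is the same as in Theorem 2.5(iii), but those lower bounds measure the cost of learning an unknown matrix. They place no restriction on a construction made for one matrix that is completely known, which is the setting of Theorem 2.5.

## 4. Discussion

For sufficiently large sparse systems, and under the scaling condition, the embedding of Chae and Walker has the best possible worst-case rate up to an absolute constant. The factor $s$ that it loses against the Landweber iteration is a cost of making the matrix nonnegative. A better worst-case order therefore requires a change in the iteration, or additional structure in $A$ such as a fast transform.

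We have not tried to optimize the constants, and the lower bound is asymptotic in character. It remains open whether the factor $(\log\log m)^4$ separating the bounds in Theorem 2.7 can be closed, and how small an embedding can attain the rate in Theorem 2.6.
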